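# A Note on Leading Constants in Space Bounds for Samplers

Claude

*Autonomous unpublished manuscript*

We ask how many bits a sampler over a turnstile stream needs, up to a factor $1+o(1)$. A $(k,\delta,\eta)$-*sampler* maintains $x\in\mathbb Z^n$ under oblivious updates and, when queried, returns at most $k$ indices. It *succeeds* if it returns $\min\{k,|\mathrm{supp}\,x|\}$ distinct indices, all in $\mathrm{supp}\,x$. It *errs* if it returns an index outside $\mathrm{supp}\,x$. It must succeed with probability at least $1-\delta$ and err with probability at most $\eta\le\delta$. The usual definition is the case $\eta=\delta$.

Random bits are free, time is unrestricted, and $\mathsf s$ denotes the space in bits. We write $\log$ for $\log_2$, and put $t=\ln\frac1\delta$ and $T=\log\frac1\eta$.

For $\eta=\delta$ the order of $\mathsf s$ is known. Jowhari, Sağlam and Tardos [JST11] gave an $O((k+t)\log^2n)$ upper bound. The note [NPW17] attacked the lower bound by using a sampler to compress a random set, and [KNP+17] completed that argument to a matching bound for $k+t\le n^{0.99}$. For smaller $\eta$, an upper bound of $O((k+t)\log^2n+T\log n)$ is known [NY19, Appendix A]. Samplers whose output probabilities have additive error $\eta$ need $\Omega(\min\{n,T\})$ bits [JWZ22]. Leading constants have been studied for cardinality sketches [PW21], but we know of no such result for samplers.

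Throughout, $n\to\infty$ and

$$\delta\le\tfrac12,\qquad k+T\le n^{o(1)}.\tag{1}$$

A stream is *binary* if $x\in\{0,1\}^n$ at all times. It is *signed* if $x\in\{-M,\dots,M\}^n$ at all times, where $1\le M\le n^{o(1)}$. Define

$$\beta_{k,T}(\ell)=\inf_{a>1}\frac{T+k\ell(a-1)}{\log a},\qquad S(k,T)=\int_0^{\log n}\beta_{k,T}(\ell)\,d\ell .$$

Our main result (Theorem 4) is that if $\delta\to0$ and $t=o(k+T/\log n)$, the optimal space on signed streams is

$$(1+o(1))\,S(k+t,T).$$

Two special cases, both with $\delta\to0$, are as follows.

* If $\eta=\delta$ and $t=o(k)$, the space is $(\frac12+o(1))\,k\ln n\log n$. The same holds on binary streams.
* If $k=1$ and $T/(t\log n)\to\infty$, the space is $(1+o(1))\,T\log n/\log\frac{T}{t\log n}$. In this range the bounds above leave even the order of magnitude open.

We do not determine the constant when $t=\Omega(k+T/\log n)$. For one sample from a binary stream with $\eta=\delta\to0$, we show that the coefficient of $\ln\frac1\delta\ln n\log n$ lies between $3/\pi^2>0.303$ and $0.432$ (Theorems 2 and 3).

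The lower bounds use the setting of [NPW17]. Alice inserts a uniformly random $m$-set $A\subseteq[n]$ and sends the memory to Bob. Let $W$ consist of this message and all the random bits of the sampler. To *run Bob on* $Y$ is to delete the items of $Y$, in increasing order, from a copy of the memory and then query it. The idea of alternating samples with random deletions also comes from [NPW17].

We add two ideas. First, an item that Bob has found keeps its own deletion clock, which gives an exact price for adaptivity. Second, we run Bob on sets that are not contained in $A$, which turns a small $\eta$ into extra compression.

**Lemma 1.** *Write $\beta=\beta_{k,T}$ and $S=S(k,T)$.*

1. *$\beta(\ell)$ is nondecreasing and $\beta(\ell)/\ell$ is nonincreasing, so $\beta(\log n)\log n\le2S$. Also $k\ell\ln2\le\beta(\ell)\le T+k\ell$, and $S\le S(ck,T)\le cS$ for $c\ge1$.*
2. *For $\ell\ge1$ the infimum is attained at some $a\le n^{o(1)}$. Hence $T=o(S)$.*
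3. *If $T=o(k\log n)$, then $S\sim\frac12k\ln n\log n$. If $\tau=T/(k\log n)\to\infty$, then $S\sim T\log n/\log\tau$.*

*Proof.* Part 1 follows from the definition, the inequality $a-1\ge\ln a$, and the choice $a=2$. The minimizer therefore satisfies $(a-1)/\log a\le T+1$. Since $T\le\beta\log a$, this gives part 2.

The first claim of part 3 follows by fixing $a$ close to 1. For the second, put $y=T/(k\ell)\ge\tau$. Taking $a=y/\log y$ gives $\beta\le(1+o(1))T/\log y$. Considering $a\le y$ and $a>y$ separately gives $\beta\ge(1-1/y)T/\log y$. Finally, $\log y\sim\log\tau$ for $\log n/\log\tau\le\ell\le\log n$. □

**Remark 1.** *The lower bounds allow arbitrary support elements as output, and use only $M=1$. The samplers we construct return uniformly random support elements, up to their failure probability.*

## 1 $(\frac12-o(1))(1-\delta)\,k\ln n\log n$ Bits Lower Bound

The first bound needs no adaptive queries, because Bob's samples predict the next deletion.

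**Theorem 1.** *Under (1), on binary streams, $\mathsf s\ge(\frac12-o(1))(1-\delta)\,k\ln n\log n$.*

*Proof.* Let $m=\lfloor n/2\rfloor$, and list $A$ in a random order $i_1,\dots,i_m$. For $k\le r\le m$, run Bob on $\{i_1,\dots,i_{m-r}\}$. His output contains $i_{m-r+1}$ with probability at least $(1-\delta)k/r$. If $i_{m-r+1}$ were independent of $W$ given the earlier items, this probability would be at most $2k/n$.

Apply the inequality $D(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Q2^f$, with $f$ equal to $\log\frac nr$ times the indicator of this event. We get

$$I(W;i_{m-r+1}\mid i_1,\dots,i_{m-r})\ge(1-\delta)\frac kr\log\frac nr-\frac{2k}r\log e .$$

By the chain rule the left sides sum to at most $\mathsf s$. The right sides sum to the stated bound. □

## 2 $(\frac3{\pi^2}-o(1))\ln\frac1\delta\ln n\log n$ Bits Lower Bound

This section introduces a guessing game, which is used again in Section 3.

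### 2.1 Protocol

Fix a small constant $\varepsilon>0$. Hidden constants may depend on $\varepsilon$, except in $O(\varepsilon)$. For a step $h$ with $n^{-o(1)}\le h\le1$, set

$$m=\lfloor n^{1-\varepsilon}\rfloor,\qquad R=\Big\lfloor\frac{(1-2\varepsilon)\ln n}h\Big\rfloor,\qquad \ell_r=\log\frac nm+rh\log e-2 .$$

Give each item of $A$ an independent exponential clock of mean 1. Let $Y_r$ be the set of items whose clocks are at most $rh$. The pair $(A,Y_r)$ is independent of the sampler's random bits.

> **Algorithm 1** The Guessing Game.
>
> 1. $K\leftarrow\emptyset$. Bob receives $W$.
> 2. **for** $r=0,\dots,R$ **do**
>    1. Reveal the *batch* $Y_r\setminus K$ to Bob and add it to $K$.
>    2. Bob guesses items outside $K$, one at a time, and is told whether each is in $A$. A correctly guessed item is a *hit*, and is added to $K$.
>    3. $K_r\leftarrow K$.

The *transcript* consists of $W$, the batches and the answers. Bob's guesses are a deterministic function of it. Note that the transcript does not show when the clock of a hit runs out.

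Let $G$ be the number of hits, $F$ the number of wrong guesses, and $q(i)$ the round in which hit $i$ was found. Put

$$\psi(u)=-\ln(1-e^{-u}),\qquad X_r=\sum_{\text{hits }i:\ q(i)\le r}\psi\big((r-q(i))h\big).$$

Thus $X_r=\infty$ if round $r$ has a hit. Since $\psi$ is decreasing,

$$\sum_{j\ge1}h\,\psi(jh)\le\int_0^\infty\psi(u)\,du=\frac{\pi^2}6.\tag2$$

### 2.2 Analysis

Let $E_0$ be the event that $|A\setminus Y_r|$ is within a factor 2 of $me^{-rh}$ for all $r\le R$. Since $me^{-Rh}\ge n^\varepsilon/2$, it fails with probability $e^{-\Omega(n^\varepsilon)}$. On $E_0$,

$$\log\frac{n-|K|}{m-|K|}\ge\ell_r\qquad\text{whenever }Y_r\subseteq K\subsetneq A.\tag3$$

**Lemma 2.** *Condition on $A$ and on the transcript up to any point of step 2.2 in round $r$. The clocks are still independent. A hit $i$ has clock $q(i)h+\mathrm{Exp}(1)$, and an item of $A\setminus K$ has clock $rh+\mathrm{Exp}(1)$. In particular, at the end of the round, $Y_r=K_r$ has conditional probability $e^{-X_r}$.*

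*If the transcript has no wrong guess, then given the transcript alone, $A$ has law $\mathbb P(\cdot\mid W,K\subseteq A)$.*

*Proof.* Fix $A$ and $W$ compatible with the transcript. The transcript occurs exactly when three conditions hold: every item revealed in a batch has its clock in the corresponding round; every hit $i$ has clock above $q(i)h$; and the other $m-|K|$ items have clocks above $rh$. This is a product event, which gives the first part.

Its probability does not depend on $A$. With no wrong guess, the compatible sets are exactly the $A\supseteq K$ that produce the message. This gives the second part. □

**Lemma 3.** *$\mathbb EG=O((\mathsf s+\mathbb EF)/\log n)$, and $\mathbb E\sum_{\mathrm{hits}\ i}\ell_{q(i)}\le(1+o(1))(\mathsf s+\mathbb EF)+o(1)$.*

*Proof.* Reveal $A\setminus K_R$ as a last batch, so that the transcript $\Pi$ determines $A$. By Lemma 2, the size $j$ of the batch in a round $r\ge1$ is binomial with parameters $m-|K|$ and $1-e^{-h}$. Given $j$, the batch is uniform in $A\setminus K$. So the sizes may be generated from extra public randomness.

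Condition on all public randomness. Summing over batches,

$$\log\binom nm+\mathbb E\sum\log\binom{m-|K|}j=H(A)+H(\Pi\mid A)=H(\Pi)\le\mathsf s+\mathbb E(G+F)+\mathbb E\sum\log\binom{n-|K|}j .$$

Write $\log\binom nm=\sum_{u=0}^{m-1}\log\frac{n-u}{m-u}$ and cancel the terms that belong to batches. What remains is

$$\mathbb E\sum_{\text{hits}}\log\frac{n-|K|}{m-|K|}\le\mathsf s+\mathbb E(G+F),$$

where $K$ is taken just before the hit. Each term is at least $\varepsilon\log n$, which bounds $\mathbb EG$. The second claim follows from (3). □

**Theorem 2.** *Under (1), for $k=1$ on binary streams, $\mathsf s\ge(3/\pi^2-o(1))\,t\ln n\log n$.*

*Proof.* Take $h=\varepsilon/(t+1)$. In each round, run Bob on $K$, and guess his output if it is an index outside $K$. Repeat while the guesses are correct. Then $F\le R+1=O(t\log n)$, and Bob fails on $K_r$ unless $K_r=A$. By Lemma 2,

$$\mathbb E\,e^{-X_r}=\mathbb P(Y_r=K_r)\le\delta+\mathbb P(Y_r=A)=(1+o(1))e^{-t}.$$

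Let $X_r'$ be the part of $X_r$ that comes from hits of earlier rounds. The inequality $u\ge t+1-e^{t-u}$ gives

$$X_r'+(t+1)\,\mathbf 1[\text{round }r\text{ has a hit}]\ \ge\ t+1-e^{t-X_r}.$$

The right side has expectation at least $t-o(1)$. Multiply by $h\ell_r$ and sum over $r$. On the right, $\sum_rh\ell_r\sim(\frac12-\varepsilon)\ln n\log n$. On the left, a hit found in round $q$ contributes at most

$$\varepsilon\ell_q+\sum_{j\ge1}h\,\psi(jh)(\ell_q+jh\log e)\le\Big(\frac{\pi^2}6+\varepsilon\Big)\ell_q+O(1),$$

by (2) and $u\psi(u)\le u/(e^u-1)$. Apply Lemma 3 and let $\varepsilon\to0$. □

### 2.3 An Upper Bound within a Factor 1.43

We tune the familiar sampler built from cells that each recover a single item [FIS08]. Let

$$\kappa=\int_0^\infty-\ln(1-ye^{-y})\frac{dy}y=\sum_{r\ge1}\frac{(r-1)!}{r^{r+1}}=1.1576\ldots$$

**Theorem 3.** *Under (1), for $k=1$ and $\eta=\delta\to0$, there is a sampler for binary streams with $\mathsf s\le(\frac1{2\kappa}+o(1))\,t\ln n\log n$.*

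*Proof.* Choose $b$ so that the integral over $[1/b,b]$ is at least $\kappa-\varepsilon$, and let $\lambda=t/(\kappa-2\varepsilon)$. For $0\le j\le\lambda\ln n$, cell $j$ is an independent random set of $N_j=\lceil e^{j/\lambda}\rceil$ coordinates, numbered at random from $1$ to $N_j$. It stores the count of its support elements modulo $\lceil t\rceil$, and the sum of their numbers modulo $N_j$. This takes $(\frac12+o(1))\lambda\ln n\log n$ bits.

Put $w_0=\lceil\sqrt{\log n}\rceil$. We also store $w=|\mathrm{supp}\,x|$, the first $w_0$ power sums of the support modulo a prime in $(n,2n]$, and $\lceil tw_0\rceil$ random coordinates. These take $o(t\log^2n)$ bits, and handle the cases $w\le w_0$ and $w\ge n/w_0$.

Otherwise, inspect the $O(\lambda)$ cells with $y_j=wN_j/n\in[1/b,b]$, and decode the first whose stored count is 1. One of these counts wraps around with probability $O(\lambda b^{\lceil t\rceil}/\lceil t\rceil!)=o(\delta)$. Independently across cells, cell $j$ holds exactly one support element with probability $y_je^{-y_j}+o(1)$. So none does with probability at most $e^{-(\kappa-\varepsilon-o(1))\lambda}=o(\delta)$. Let $\varepsilon\to0$. □

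## 3 $(1-o(1))\,S(k+t,T)$ Bits Lower Bound

In this section streams are signed and $T/\log n\to\infty$.

Suppose Bob deletes a random set of items that need not be in $A$. He can then almost never name an item about which he was uncertain, since he would err too often. Yet after the true deletions he does name such an item. The true deletions therefore lie in a family of density about $\eta$, and this saves about $T$ bits.

### 3.1 Protocol

Play Algorithm 1 with $h=1/(T\log n)$ and the following rule.

> **Algorithm 2** Bob's Guesses.
>
> **while** no guess has ever been wrong, and some $i\notin K$ has $\mathbb P(i\in A\mid W,K\subseteq A)\ge1-n^{-2}$ **do** guess the least such $i$.

There are at most $m$ guesses. By Lemma 2, some guess is wrong with probability at most $1/n$. Put $K_{-1}=\emptyset$. We measure progress by

$$\varphi(K)=\log\frac{\mathbb P(K\subseteq A\mid W)}{\mathbb P(K\subseteq A)},$$

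which is defined for each fixed set $K$ and then evaluated at random sets.

### 3.2 Analysis

**Lemma 4.** *With probability $1-o(1)$, the following hold for all $-1\le r<r'\le R$, where $\nu=|K_{r'}\setminus(K_r\cup Y_{r'})|$.*

1. *$\varphi(K_{r'})\le\mathsf s+\log n$.*
2. *$\varphi(K_{r'})-\varphi(K_r)\ge\ell_{r'}\nu-\log n-1$.*
3. *Let $r\ge0$. Suppose that (i) $|K_r\setminus Y_{r'}|<k$ and Bob succeeds on $Y_{r'}$, or that (ii) $K_r\cup Y_{r'}\ne A$ and Bob succeeds on $K_r\cup Y_{r'}$. Then*
$$\varphi(K_{r'})-\varphi(K_r)\ge T+\ell_{r'}\nu-X_r\log e-5\log n-1 .$$

*Proof.* Since $R\le n^{o(1)}$, it suffices to bound the failure probability by $O(1/n)$ for each pair $r,r'$. We may discard the outcomes in which $E_0$ fails or a guess is wrong.

Let $p$ be the probability of the message given the sampler's random bits. We always have $\varphi\le\log\frac1p$, and $p<2^{-\mathsf s}/n$ has probability at most $1/n$. This proves part 1. For the other parts we pass from $K_r$ to $K_{r'}$ through $K_r\cup Y_{r'}$.

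*The new hits.* Let $\hat K$ be the set that Bob would hold after round $r'$ if every guess were declared correct. (He stops guessing if his conditioning event has probability zero.) It is a function of $W,Y_0,\dots,Y_{r'}$. Given these, $A$ has law $\mathbb P(\cdot\mid W,Y_{r'}\subseteq A)$.

Since $\mathbb P(\hat K\subseteq A)\ge1-1/n$, Markov's inequality shows that, except with probability $2/n$, this law gives the event $\hat K\subseteq A$ probability at least $\frac12$. With no wrong guess, $\hat K=K_{r'}\supseteq K_r\cup Y_{r'}$. Then (3) yields

$$\varphi(K_{r'})-\varphi(K_r\cup Y_{r'})\ge\ell_{r'}\nu-1.\tag4$$

*The new deletions.* Put $J=Y_{r'}\setminus K_r$ and $j=|J|$. Let $\Theta$ consist of the transcript through round $r$, the clocks of its hits, and $j$. Consider values of $\Theta$ with no wrong guess. By Lemma 2, given $\Theta$, the set $A$ has law $\mathbb P(\cdot\mid W,K_r\subseteq A)$, and $J$ is a uniform $j$-subset of $A\setminus K_r$. So for each $j$-set $J'\subseteq[n]\setminus K_r$,

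$$\mathbb P(J=J'\mid\Theta)=2^{\varphi(K_r\cup J')-\varphi(K_r)}\Big/\binom{n-|K_r|}j.\tag5$$

Hence $\varphi(K_r\cup J)-\varphi(K_r)<-\log n$ has probability at most $1/n$. With (4), this proves part 2.

For part 3, put $Z=K_r\cap Y_{r'}$ to treat case (i), and $Z=K_r$ to treat case (ii). Let $E$ be the event that no guess through round $r$ is wrong and $|K_r\setminus Z|<k$. Call a $j$-set $J'\subseteq[n]\setminus K_r$ *productive* if Bob, run on $Z\cup J'$, returns an index outside $K_r\cup J'$. Let $f$ be the fraction of productive sets. Each of $Z,E,f,X_r$ is determined by $\Theta$. We claim that

$$\mathbb E\big[\mathbf 1_E\,f\,e^{-X_r}\big]\le n^3\eta.\tag6$$

For $Y\subseteq A$, let $L_u(Y)$ be the fraction of $u$-sets $J''\subseteq[n]\setminus Y$ such that Bob errs on $Y\cup J''$. Put $L=\sum_{u=0}^mL_u$; it depends on $A$ and $W$. The guarantee of the sampler gives $\mathbb EL(Y_r)\le(m+1)\eta$. We compare $f$ with $L(Y_r)$ in three steps.

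* When Algorithm 2 stops, every index outside $K_r$ is missing from $A$ with conditional probability above $n^{-2}$. So, given $\Theta$, Bob errs on $Z\cup J'$ for uniform $J'$ with probability at least $f/n^2$.
* On $E$, a uniform $j$-subset of $[n]\setminus Z$ avoids $K_r\setminus Z$ with probability at least $1-km/(n-m)\ge\frac12$. So $f\le2n^2\,\mathbb E[L(Z)\mid\Theta]$ on $E$.
* Condition on $A$ and the transcript through round $r$. Both $Z$ and $Y_r$ consist of the batches so far, together with hits included independently. A hit $i$ is in $Y_r$ with probability $1-e^{-(r-q(i))h}$, and is at least as likely to be in $Z$. So $e^{-X_r}\mathbb P(Z=Y)\le\mathbb P(Y_r=Y)$ for every $Y$.

Together these bound the left side of (6) by $2n^2(m+1)\eta\le n^3\eta$.

In either case of part 3, the true set $J$ is productive. (In case (i), $E_0$ ensures that Bob returns $k$ items.) By (5), the probability that $J$ is productive and $\varphi(K_r\cup J)-\varphi(K_r)<\log\frac1{fn}$ is at most $1/n$. By (6), the probability that $E$ holds and $f>n^4\eta e^{X_r}$ is at most $1/n$. Adding (4) completes the proof. □

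Call round $r$ *quiet* if $X_r\le T/(\log n)^{1/3}$. When $r$ is quiet, the losses in Lemma 4(3) are $o(T)$.

**Lemma 5.** *If $\mathsf s=O(T\log n)$, then with probability $1-o(1)$ we have $G\le G_0:=T(\log n)^{1/3}$, and all but $o(R)$ rounds are quiet.*

*Proof.* Since $F\le1$, Lemma 3 gives $\mathbb EG=O(T)$. Suppose $G\le G_0$. At most $G_0=o(R)$ rounds have a hit. By (2), the values $X_r$ of the other rounds sum to at most $2G_0/h$. So at most $2(\log n)^{2/3}/h=o(R)$ of them are not quiet. □

The next proof explains the formula for $\beta$. If Bob holds $ak$ undeleted hits, they can supply his output while the set halves $\log a$ times. Acquiring them saved $T+k\ell(a-1)$ bits.

**Lemma 6.** *If $k\to\infty$ and $T=\Omega(k\log n)$, then $\mathsf s\ge(1-\delta-o(1))\,S(k,T)$.*

*Proof.* Write $\beta=\beta_{k,T}$ and $S=S(k,T)$. Here $\beta(\log n)=O(T)$, and we may assume $\mathsf s\le S=O(T\log n)$. Let

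$$V=\sum_{r\le R:\ \text{Bob succeeds on }Y_r}\beta(\ell_r)\,h\log e .$$

The values $\ell_r$ run from $(\varepsilon+o(1))\log n$ to $(1-\varepsilon+o(1))\log n$ in steps of $h\log e$. By Lemma 1, $V=O(S)$ always, and $\mathbb EV\ge(1-\delta)(1-O(\varepsilon))S$.

Call a round $r\le R$ *usable* if it is quiet and Bob succeeds on $Y_r$. Let $r_1$ be the first usable round. Given $r_i$, let $e_i\ge r_i$ be the first integer with $|K_{r_i}\setminus Y_{e_i}|<k$, and let $r_{i+1}$ be the first usable round after $e_i$. Stop when there is none. The intervals $[r_i,e_i]$ cover all usable rounds. Put

$$c_i=|K_{r_i}\setminus Y_{r_i}|,\qquad D_i=\beta(\ell_{r_i})(e_i-r_i+1)\,h\log e,\qquad d_i=\mathbb E[D_i\mid A,W,Y_0,\dots,Y_{r_i}].$$

Each $r_i$ is a stopping time. The expected time for $c$ running clocks to drop below $k$ is $\sum_{j=k}^c\frac1j\le\frac1k+\ln^+\frac ck$. Taking $a=c_i/k$ in the definition of $\beta$ when $c_i>k$, we get

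$$d_i\le\beta(\ell_{r_i})\Big(\log^+\frac{c_i}k+\Big(\frac1k+2h\Big)\log e\Big)\le(1+o(1))T+\ell_{r_i}(c_i-k)^+.\tag7$$

Let $E_1$ be the event that the conclusions of Lemmas 4 and 5 hold, and that $(e_i-r_i)h\le1+\ln(G_0R\log n)$ for all $i$. Among at most $G_0$ running clocks, one lasts a further time $\ln(G_0R\log n)$ with probability at most $1/(R\log n)$. A union bound over rounds gives $\mathbb P(E_1)=1-o(1)$.

On $E_1$, the value $\ell_r$ changes by $o(\log n)$ within each interval. Hence, on $E_1$,

$$V\le(1+o(1))\sum_iD_i+o(S).\tag8$$

Now apply Lemma 4(2) to $(-1,r_1)$, and case (i) of Lemma 4(3) to each $(r_{i-1},r_i)$. Each time, $\nu\ge(c_i-k)^+$. Summing, and using (7) and Lemma 4(1), we find that on $E_1$ the sum $\sum_id_i$ is at most a deterministic $B=(1+o(1))(\mathsf s+T)$.

The event $d_1+\dots+d_i\le B$ is determined at time $r_i$. Therefore

$$\mathbb E\Big[\mathbf 1_{E_1}\sum_iD_i\Big]\le\mathbb E\sum_i\mathbf 1[d_1+\dots+d_i\le B]\,D_i=\mathbb E\sum_i\mathbf 1[d_1+\dots+d_i\le B]\,d_i\le B .$$

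With (8) and $T=o(S)$, this gives $\mathbb EV\le\mathsf s+o(S)$. Let $\varepsilon\to0$. □

When $t$ is large, Bob can also be forced past his hits by deleting them early.

**Lemma 7.** *If $\delta\to0$ and $\tau=T/(t\log n)\to\infty$, then $\mathsf s\ge(1-o(1))\,T\log n/\log\tau$ for every $k$ allowed by (1).*

*Proof.* Assume $\mathsf s\le T\log n/\log\tau$, so that $\mathbb EG=O(T/\log\tau)$. Let $g=\lceil\ln\tau/h\rceil$, which is $o(R)$. For $0\le r\le R-g$, put

$$X_r^+=\sum_{\text{hits }i:\ q(i)\le r}\psi\big((r+g-q(i))h\big).$$

Then $\sum_rX_r^+=O(G/(\tau h))$, so the average of $\mathbb EX_r^+$ over $r$ is $O(t/\log\tau)=o(t)$.

Condition on $A$, the transcript through round $r$, and the clocks outside $K_r$. This fixes the set $K_r\cup Y_{r+g}$. By Lemma 2, it equals $Y_{r+g}$ with probability $e^{-X_r^+}$. Hence

$$\mathbb P\big(X_r^+\le t/2\text{ and Bob fails on }K_r\cup Y_{r+g}\big)\le\delta e^{t/2}=\sqrt\delta .$$

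By Markov's inequality there is an outcome in which $E_0$ and the conclusions of Lemmas 4 and 5 hold, and all but $o(R)$ rounds $r$ are quiet and have Bob succeeding on $K_r\cup Y_{r+g}$. These sets differ from $A$, since $G\le n^{o(1)}$. Some residue class modulo $g$ contains only $o(R/g)$ exceptional rounds.

Sum the increments of $\varphi(K_r)$ along this class. Use case (ii) of Lemma 4(3) at ordinary rounds, and Lemma 4(2) at the start and at exceptional rounds. We get

$$\mathsf s+\log n\ge(1-o(1))\,TR/g=(1-2\varepsilon-o(1))\,T\log n/\log\tau .$$

Let $\varepsilon\to0$. □

## 4 $(1+o(1))\,S(k+t,T)$ Bits Upper Bound

The sampler of [JST11] decodes each subsampling level separately. We use nested rows and decode them together. This is a random tree code with a test in the style of Fano's metric [Fan63], and with a margin as in Forney's erasure decoding [For68]. Rows of gradually changing density also appear in rateless set reconciliation [YGA24].

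### 4.1 Protocol

Assume $\delta\to0$. Fix $\varepsilon\le\frac14$ with $1/\varepsilon$ an integer, and a prime $P\in(M,2M]$. Let $\bar k=(1+\varepsilon)k+Ct$, where $C$ is a large constant depending on $\varepsilon$. Put $\bar\beta=\beta_{\bar k,T}$, $n'=\lceil n^{1+\varepsilon}\rceil$, and

$$\Psi(u)=(1+10\varepsilon)\int_0^{\log u}\bar\beta(y+\varepsilon\log n)\,dy,\qquad\rho(j)=\Big\lfloor\frac{\Psi(j)}{\log P}\Big\rfloor,\qquad\rho(0)=0 .$$

Permute the coordinates of $x$ at random, reduce modulo $P$, and append zeros to obtain $z\in\mathbb F_P^{n'}$. For each $j\le n'$, maintain $\rho(j)-\rho(j-1)$ independent uniformly random linear forms in $z_1,\dots,z_j$. We call them the rows of *length* $j$. By Lemma 1, the space is at most $\Psi(n')+1\le(1+O(\varepsilon))S(\bar k,T)$.

A *candidate* is a vector $v\in\mathbb F_P^N$, with $N\le n'$, that vanishes beyond position $n$. Let $j^*(v)$ be the position of its $k$-th nonzero entry, or $n$ if there is none. Let $w_j(v)$ count its nonzero entries in positions $j,\dots,N$.

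> **Algorithm 3** The Query.
>
> 1. Accept a candidate $v$ if $N\ge j^*(v)$, if $v$ agrees with every row of length at most $N$, and if for all $j\le j^*(v)$,
> $$(\rho(N)-\rho(j-1))\log P\ \ge\ T+2+4\log n+w_j(v)\log(NP).\tag9$$
> 2. If some $v$ is accepted, return the items at its nonzero positions up to $j^*(v)$. Otherwise return nothing.

### 4.2 Analysis

**Lemma 8.** *With probability at least $1-\eta/4$, every accepted $v$ agrees with $z$ up to position $j^*(v)$.*

*Proof.* Fix the permutation and a triple $(j,N,w)$ satisfying (9) with $w_j(v)=w$. At most $(NP)^w$ candidates of length $N$ first differ from $z$ at $j$ and have $w_j(v)=w$. Each agrees with the rows with probability $P^{-(\rho(N)-\rho(j-1))}$. So the triple contributes at most $\eta/(4n^4)$, and there are at most $n^4$ triples. □

**Lemma 9.** *With probability at least $1-\delta/2$, some prefix of $z$ is accepted.*

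*Proof.* Put $u_0=\bar kn/\max\{1,|\mathrm{supp}\,x|\}$ and $\ell=\log(\varepsilon^2u_0)+\varepsilon\log n$. Let $a$ be the larger of $1+\varepsilon$ and the minimizer in $\bar\beta(\ell)$. Then $a\le n^{o(1)}$. Since $1\le(a-1)/\ln a\le a$,

$$\bar k\ell\ln2\ \le\ \beta':=\frac{T+\bar k\ell(a-1)}{\log a}\ \le\ (1+\varepsilon)\bar\beta(\ell).$$

Let $v$ be the prefix of $z$ of length $N=\lceil au_0\rceil$. For large $n$ we have $N\le n'$ and $\log(NP)\le\ell$. By the Chernoff bound for sampling without replacement, the following hold except with probability $O(e^{-\Omega(\bar k)})$, which is at most $\delta/2$ when $C$ is large.

* $j^*(v)\le u_0$. This is automatic if $u_0\ge n$. Otherwise the first $\lfloor u_0\rfloor$ positions hold at least $\bar k-1$ nonzero entries in expectation.
* For each $\theta\in\{\varepsilon^2,2\varepsilon^2,\dots,1\}$, the positions in $((\theta-\varepsilon^2)u_0,N]$ hold at most $\bar k(a-\theta+3\varepsilon^2a)$ nonzero entries. The expected number is at most $\bar k(a-\theta+\varepsilon^2)+2$.

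Given $j\le j^*(v)$, take the least such $\theta$ with $j\le\theta u_0$. The left side of (9) is at least

$$\Psi(au_0)-\Psi(\theta u_0)-\log P\ \ge\ (1+10\varepsilon)\bar\beta(\ell)\log\frac a\theta-\log P .$$

We have $3\varepsilon^2a\le6\varepsilon(a-1)$. Also $\log n=o(\bar k\ell(a-1))$, because $\bar k\to\infty$. So the right side of (9), plus $\log P$, is at most

$$(1+7\varepsilon)\big(T+\bar k\ell(a-1)+\bar k\ell(1-\theta)\big)\le(1+7\varepsilon)\,\beta'\Big(\log a+\log\frac1\theta\Big).$$

Since $(1+7\varepsilon)(1+\varepsilon)\le1+10\varepsilon$, condition (9) holds. □

By Lemmas 8 and 9, the sampler errs with probability at most $\eta$. With probability at least $1-\delta$, it returns the first $\min\{k,|\mathrm{supp}\,x|\}$ support elements in a uniformly random order.

**Theorem 4.** *Assume (1), $\delta\to0$ and $t=o(k+T/\log n)$. The least space of a $(k,\delta,\eta)$-sampler on signed streams is $(1+o(1))\,S(k+t,T)$. If moreover $\eta=\delta$, this equals $(\frac12+o(1))\,k\ln n\log n$, which is also the least space on binary streams.*

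*Proof.* Passing to a subsequence, we may assume that $t=o(k)$ or $t=\Omega(k)$.

Suppose $t=o(k)$. Then $k\to\infty$, $\bar k\le(1+2\varepsilon)k$, and $S(k+t,T)\sim S(k,T)$. Letting $\varepsilon\to0$ in the construction gives the upper bound. For the lower bound, pass to a further subsequence. Use Theorem 1 and Lemma 1(3) if $T=o(k\log n)$, and Lemma 6 if $T=\Omega(k\log n)$.

Suppose $t=\Omega(k)$. The hypothesis then forces $\tau=T/(t\log n)\to\infty$. By Lemma 1(3), both $S(k+t,T)$ and $S(\bar k,T)$ are asymptotic to $T\log n/\log\tau$. The construction gives the upper bound, and Lemma 7 gives the lower bound.

If $\eta=\delta$, the hypothesis forces $T=O(t)=o(k)$. The last claim then follows from Lemma 1(3) and Theorem 1. □
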